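# Spatial Distribution of the Mean Peak Age of Information under Weak Pairwise Interference: A Sharp Threshold Between Decoupling and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a static, interference-limited wireless network in which bufferless sources send status updates by slotted ALOHA over Rayleigh fading. The spatial distribution of the mean peak age of information (PAoI) is usually computed by treating the queues as independent. We show that one traffic parameter decides whether this works on all deployments with weak pairwise interference. Let $\lambda$ and $\xi$ be the arrival and access probabilities, let $a=\lambda/((1-\lambda)\xi)$, and let $\gamma\le\xi$ be the largest probability that a single busy source spoils another link's transmission.

If $a>e^{-2}$, the iterated dominant system gives $1/(\xi\cdot\text{PAoI})$ for every link with error $O(\gamma)$, on every finite or infinite deployment and however large the total interference is. For homogeneous Poisson networks with $\xi\to0$ at fixed $a>e^{-2}$ and fixed load, this yields a Gaussian spatial law with an explicit variance.

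If $a<e^{-2}$, locating the spatial distribution within any constant factor is PSPACE-complete for planar deployments of $N$ links with $\gamma\le N^{-1/2}$. Above the threshold the same problem takes polynomial time. The hardness result is a worst-case one and uses a decoding threshold that is an inverse power of $N$.

## I. Introduction

A monitoring network is useful only if its destinations hold recent information. The age of information (AoI) [2] and its peak value [3] measure this. In a static wireless network, each source-destination (SD) pair has its own interferers, so the temporal mean of the PAoI varies from pair to pair. Mankar, Abd-Elmagid and Dhillon [1] asked for its distribution over space. The obstacle is that the queues are coupled: a link that fails stays busy, and a busy link makes its neighbours fail. This paper analyzes the coupled network itself.

### A. Prior Art

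Coupled queues are commonly bounded by a *dominant system*, in which the interferers are saturated [4]. A second-degree version was introduced in [5]. The analysis in [1] combines it with two assumptions. First, given the deployment, the interferers are active independently across links and slots. Second, their activity probabilities are independent of their positions and of each other. The first assumption is also explicit in later work such as [6]. For highly mobile links, [7] reduces the problem to a scalar equation and finds when it has three roots. The value $a=e^{-2}$ is the tip of that region.

Rigorous mean-field results exist for ALOHA on a collision channel [8]. Errors of order $1/N$ are known for exchangeable populations [9] and for heterogeneous ones [10] when the total interaction felt by each object is bounded. A Poisson network has no such bound.

On the computational side, optimal *control* of queueing networks is intractable [11]. PSPACE-completeness is known for majority automata [12] and for spatial evolutionary dynamics [13] on general graphs. The hard-core model has a computational threshold at its uniqueness point [14], [15]. We are not aware of a published counterpart for uncontrolled ALOHA, where the couplings are dictated by planar geometry.

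Several of our tools are borrowed. Comparing a particle system with its backward tree follows [16], [17], and AND-OR tree analysis follows [18]. The scaling argument in Lemma 2 is that of power control [19]. Building reliable gates from bundles of noisy elements goes back to [20].

### B. Contributions

1. For $a>e^{-2}$, we prove that the first assumption of [1] gives the slots seen by each link the right law up to an error $O(\gamma)$. The constant depends on $a$ alone (Theorem 1).
2. For $a>e^{-2}$, we derive the spatial distribution in dense homogeneous Poisson networks with $\xi\to0$. Its variance is strictly larger than the one obtained by giving all interferers the mean activity (Theorem 2).
3. For $a<e^{-2}$, we construct planar deployments whose stationary PAoI evaluates a quantified Boolean formula. Thus $e^{-2}$ is the exact boundary between polynomial time and PSPACE-completeness when $\gamma\le N^{-1/2}$ and the decoding threshold is part of the input (Theorem 3).

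All three results cover the preemptive and the non-preemptive discipline.

## II. System Model

A *deployment* is a finite or countable set of SD links in the plane. Link $i$ has source $\mathbf x_i$ and destination $\mathbf y_i$, with $\|\mathbf x_i-\mathbf y_i\|=R$. As in [1], the powers are equal, the path-loss exponent is $\alpha>2$, and the Rayleigh fading is independent across channels and slots. A transmission succeeds if its signal-to-interference ratio exceeds $\beta$.

### A. Conditional Success Probability

Define
$$g(\mathbf x)=\frac1{1+\beta^{-1}R^{-\alpha}\|\mathbf x\|^\alpha},\qquad g_{ji}=g(\mathbf x_j-\mathbf y_i),\qquad \pi_{ji}=\xi g_{ji},\qquad \gamma=\sup_{j\ne i}\pi_{ji}.$$
We assume $g_{ji}<1$ and $\sum_jg_{ji}<\infty$ for each $i$, which holds almost surely for a Poisson bipolar process. Given the set of transmitting sources, the transmissions succeed independently. Link $i$ succeeds with probability $\prod(1-g_{ji})$, the product being over the other transmitters.

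### B. Traffic Model and AoI Metric

In each slot, a source receives an update with probability $\lambda\in(0,1)$. It holds at most one update, and when it holds one it transmits with probability $\xi\in(0,1]$. Put
$$a=\frac{\lambda}{(1-\lambda)\xi},\qquad p_0=\frac a{1+a}.$$
Let $I_i(t)$, $X_i(t)$ and $B_{ji}(t)$ be independent Bernoulli variables with means $\lambda$, $\xi$ and $g_{ji}$. The busy indicator $\eta_i$ and the delivery indicator $S_i$ obey
$$\omega_i(t)=\prod_{j\ne i}\bigl(1-\eta_j(t)X_j(t)B_{ji}(t)\bigr),\quad S_i=\eta_iX_i\omega_i,\quad \eta_i(t+1)=\max\{I_i(t+1),\eta_i(t)-S_i(t)\}.\tag{1}$$
Slot $t$ is an *access slot* of $i$ if $X_i(t)=1$. It is *clear* if $\omega_i(t)=1$ and *blocked* otherwise.

A *stationary regime* is a solution of (1) on $\mathbb Z$ that is jointly stationary with $(I,X,B)$. Since (1) is increasing in $\eta$, starting with all links busy in the remote past produces one. It is unique for finite deployments.

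An update that finds the source busy is dropped under the non-preemptive (NP) discipline. It replaces the stored update under the preemptive (P) discipline. The peak age at a delivery is the time since the previous delivery plus the system time of the previously delivered update. We write $\bar A_i$ for its stationary mean per delivery.

**Lemma 1.** *Let $p_i=\mathbb E\eta_i$ and $\theta_i=\mathbb ES_i$. Let $V_i(t)$ count the slots from the latest arrival to $t$, inclusive. Then*
$$\bar A_{i,\rm NP}=\frac{1+p_i}{\theta_i},\qquad \bar A_{i,\rm P}=\frac{1+\mathbb E[V_iS_i]}{\theta_i},\tag{2}$$
*and both lie in $[1/\theta_i,2/\theta_i]$. In a finite deployment, $\theta_i=\lambda(1-p_i)/(1-\lambda)$.*

*Proof.* Deliveries occur infinitely often, so their mean spacing is $1/\theta_i$. Under NP, the system times partition the busy slots and have mean $p_i/\theta_i$. Under P, the system time is $V_i$, which is no larger. The last identity is the expectation of (1). ∎

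### C. Dominant Systems

For $q\in[p_0,1]^{\text{links}}$, let
$$\mu_i(q)=\prod_{j\ne i}(1-\pi_{ji}q_j),\qquad F_i(q)=\frac a{a+\mu_i(q)}.\tag{3}$$
These are the success and busy probabilities that [1] obtains by assuming independence. Its dominant system uses $q=\mathbf 1$. Its second-degree system uses $F(\mathbf 1)$, with the entries then replaced by independent marks.

We continue the iteration link by link. The sequence $\overline q^{\,k}=F^k(\mathbf 1)$ decreases to a fixed point $q^*$. With $\mu_i^*=\mu_i(q^*)$, the *decoupled* mean PAoI is that of a queue whose slots are independently clear with probability $\mu_i^*$. By [1], it is
$$\bar A^*_{i,\rm NP}=\frac{1-\lambda}\lambda+\frac2{\xi\mu_i^*},\qquad \bar A^*_{i,\rm P}=\frac{1-\lambda}\lambda+\frac1{\xi\mu_i^*}+\frac1{\lambda+(1-\lambda)\xi\mu_i^*}.\tag{4}$$

## III. AoI Above the Threshold

In this section $a>e^{-2}$. Since $e^{h-2}\ge h-1$,
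$$\rho:=\max_{h\ge0}\frac h{1+ae^h}<1.$$

### A. Convergence of the Dominant Systems

Let $\underline q^k=F^k(p_0\mathbf 1)\le q^*$ and $d_k=\sup_i\log(\overline q^{\,k}_i/\underline q^k_i)$.

**Lemma 2.** *If $\gamma<1-\rho$, then $d_k\le(\rho/(1-\gamma))^k\log(1/p_0)$.*

*Proof.* Put $h=\sum_j\pi_{ji}q_j$, so that $\mu_i\le e^{-h}$. The partial derivatives of $\log F_i$ with respect to the $\log q_j$ are nonnegative and sum to
$$\frac{\mu_i}{a+\mu_i}\sum_j\frac{\pi_{ji}q_j}{1-\pi_{ji}q_j}\le\frac{\rho}{1-\gamma}.$$
Integrate along the segment from $\log\underline q^k$ to $\log\overline q^{\,k}$. ∎

### B. The Interference Tree

Equation (1) amounts to two rules. Link $j$ is busy at $t$ exactly when all its access slots from its latest arrival up to $t-1$ are blocked. Slot $s$ is blocked for $j$ exactly when some $l\neq j$ with $X_l(s)B_{lj}(s)=1$ is busy at $s$.

Unfolding these rules, with fresh independent variables at every step, gives a random tree.

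- A *slot node* $(j,s)$ *probes* every $l\ne j$. With probability $\pi_{lj}$ the probe is positive and creates a child *link node* $(l,s)$.
- A link node $(l,s)$ reads $I_l(s),X_l(s-1),I_l(s-1),X_l(s-2),\dots$ up to the first arrival. It has a child slot node for every access slot found.

The number $K$ of children of a link node satisfies
$$\mathbb Ez^K=\frac a{a+1-z},\qquad \mathbb P[K=0]=p_0.\tag{5}$$
The time gaps from a link node to its first child, and between successive children, are independent of each other and of $K$. They are geometric with parameter $r_0=\lambda+(1-\lambda)\xi\le(1+a)\xi$.

The tree may be infinite and its degrees have no uniform bound, so we evaluate it lazily. To *scan* a slot node, make its probes in a fixed order and reveal the children of each link node found. Stop at the first link node with no children, since that node is busy and the slot is blocked.

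A *round* scans $k_0$ generations of slot nodes and leaves the next generation, the *leaves*, unscanned. Values are then propagated upward wherever the revealed part forces them. A leaf is *live* if none of its ancestors has received a value. The *exploration* starts a new round at each live leaf and repeats this recursively. The values of the live leaves determine the value of the root.

**Lemma 3.** *There are $\gamma_0>0$, $k_0$ and $C$, depending only on $a$, with the following property. If $\gamma\le\gamma_0$, the number of nodes revealed from any slot node $(i,s)$ has second moment at most $C$, and the exploration returns "clear" with probability $\mu_i^*$.*

*Proof.* See Appendix A. ∎

### C. Conditional Mean PAoI

**Theorem 1.** *Let $a>e^{-2}$. There is a constant $C(a)$ such that the following hold for every deployment, every stationary regime and every link $i$.*

*(i) Condition on $(I_i,X_i)$ over a finite window containing $m$ access slots. The values of $\omega_i$ in those slots are within $C(a)\gamma m^2$ in total variation of independent Bernoulli$(\mu_i^*)$ variables.*

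*(ii) Under either discipline,*
$$\left|\frac1{\xi\bar A_i}-\frac1{\xi\bar A_i^*}\right|\le C(a)\gamma.\tag{6}$$

*Proof.* By enlarging $C(a)$, we may assume $\gamma\le\gamma_0$.

(i) Explore independent trees from the $m$ access slots. The total number $\Sigma$ of revealed nodes satisfies $\mathbb E\Sigma^2\le Cm^2$. Call the record of all readings a *transcript*. Call it *simple* if its link nodes carry distinct links, none of them $i$.

Given the past, a scan finds a specified earlier link with probability at most $\gamma$. Hence
$$\mathbb P_{\rm tree}[\text{not simple}]\le\gamma\,\mathbb E\Sigma^2.$$

To each simple transcript, associate the event that the variables of the real network give the same readings. Here the probe of $l$ by $(j,s)$ reads $X_l(s)B_{lj}(s)$. These events are disjoint. On each of them, every solution of (1) has the values computed by the exploration.

In a simple transcript, the positive probes and the readings of the link nodes involve distinct variables, none belonging to $(I_i,X_i)$. They therefore have the same probability in the network as in the tree. Condition on them.

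The negative probes are decreasing events in the remaining independent variables. By Harris's inequality [21], their joint probability is at least the product of their probabilities. Each factor is at least its tree value $1-\pi_{lj}$, unless $X_l(s)=1$ has been prescribed. In that case it is at least $1-\gamma/\xi$. If $c$ counts these exceptional probes, then
$$\mathbb P_{\rm network}[\text{transcript}]\ge(1-c\gamma/\xi)\,\mathbb P_{\rm tree}[\text{transcript}].$$

An exceptional probe of $l$ by a slot node $v'$ requires a different slot node $v$, with the same time, such that $l$ owns $v$ or is a child of $v$. There are at most $\Sigma^2$ candidate triples $(v,l,v')$.

The exploration ignores times. Given its shape and link labels, two distinct slot nodes have equal times with probability at most $r_0$. Indeed, either both are roots, whose times differ, or some geometric gap enters the time of exactly one of them. Thus $\mathbb Ec\le r_0\mathbb E\Sigma^2$.

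Summing over simple transcripts, every set of outcomes has network probability at least its tree probability minus $(2+a)\gamma\mathbb E\Sigma^2$. This proves (i).

(ii) Condition on $V_i(t)$ and on the access slots since the latest arrival. Let $K$ of these slots precede $t$. By (i), the quantities $p_i$, $\theta_i/\xi$ and $\mathbb E[V_iS_i]$ differ from their decoupled values by at most
$$C\gamma\,\mathbb E(K+1)^2,\qquad C\gamma\,\mathbb E(K+1)^2,\qquad C\gamma\xi\,\mathbb E[V_i(K+1)^2].$$
All three are $O(\gamma)$, by (5), $\mathbb EV_i^2\le2/\lambda^2$ and $\xi/\lambda\le1+1/a$. Now use (2). ∎

### D. Spatial Distribution in a Poisson Network

Consider the homogeneous Poisson bipolar network of [1], with density $\lambda_{\rm sd}$ and uniform orientations. Its *load* is $\kappa=\lambda_{\rm sd}\xi\|g\|_1$.

Let $U(h)=a/(a+e^{-h})$. The map $h\mapsto\kappa U(h)$ is a contraction on the logarithmic scale, so it has a unique fixed point $h_0$. Put $q_0=U(h_0)$ and $\chi=\kappa U'(h_0)\le\rho$. Let $\nu$ be the convolution of $g/\|g\|_1$ with the uniform law on the circle of radius $R$, and define
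$$G=\sum_{k\ge0}\chi^k\,\nu^{*k}*g,\qquad \Psi_{\rm NP}(h)=\frac1a+2e^h,\qquad \Psi_{\rm P}(h)=\frac1a+e^h+\frac1{a+e^{-h}}.$$

**Theorem 2.** *Fix $a>e^{-2}$, $\kappa>0$, $\alpha$, $\beta$ and $R$, and let $\xi\to0$. For any measurable choice of stationary regime and either discipline, the mean PAoI of the typical link satisfies*
$$\frac{\xi\bar A_o-\Psi(h_0)}{\sqrt\xi}\ \Longrightarrow\ \mathcal N\!\left(0,\ \Psi'(h_0)^2\,q_0^2\,\kappa\,\frac{\|G\|_2^2}{\|g\|_1}\right).\tag{7}$$

*Proof.* See Appendix B. ∎

**Remark 1.** The spatial spread in (7) has order $\sqrt\xi$, so a decoupling error of order $\sqrt\gamma$ would not identify it. Giving every interferer the mean activity $\xi q_0$ replaces $G$ by $g$. Since $G>g$, this underestimates the variance at leading order.

## IV. AoI Below the Threshold

Fix rational $\alpha,R,\lambda,\xi$ and a discipline. An *instance* consists of a rational $\beta>0$ and $N$ links with rational coordinates, such that $\gamma\le N^{-1/2}$.

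**Definition 1.** In the promise problem $\mathrm{GAP}(x,\Gamma)$, either at least 99% of the links have $\bar A_i\le x$, or at least 99% have $\bar A_i\ge\Gamma x$. The task is to decide which.

Assume $a<e^{-2}$ in Sections IV-A to IV-C. We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete [22]. After padding, the formula has $n$ variables and at most $n$ binary connectives, with $n$ large. Constants may depend on the fixed parameters and on $\Gamma$.

The network offers no negation and no initial state that we can choose. We use rare fluctuations, on nested time scales, to try both values of each variable.

### A. The Deployment

Let $h^*=\log(1/a)>2$, fix $J\in(1,h^*/2)$, and put
$$M=n^{60},\qquad m=n^{30},\qquad \varepsilon=n^{-18}.$$
A *scheme* is a directed graph on at most $n^2$ *hubs*. It has in-degrees at most two and no parallel arcs, but loops are allowed. It carries weights $J_{PQ}\ge1/3$ and offsets $b_Q$ with $|b_Q|+\sum_PJ_{PQ}\le J$. Some hubs are marked *noisy*, and one is the output.

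The *junctions* are the hubs, one *relay* for each arc, and one *terminal*. A *cluster* is a group of nearly coincident links. It *listens* at a junction if its destinations lie there, and it *feeds* a junction if its sources lie next to it. We use the following clusters, where $K_0$ is a constant chosen later.

| Cluster | Size | Listens at | Feeds |
|---|---|---|---|
| first of arc $PQ$ | $4M$ | $P$ | relay of $PQ$ |
| second of arc $PQ$ | $4J_{PQ}M$ | relay of $PQ$ | $Q$ |
| bias of a relay | $(h^*-2)M/p_0$ | none | that relay |
| bias of hub $Q$ | $(h^*+2b_Q-2\sum_PJ_{PQ})M/p_0$ | none | $Q$ |
| noise | $m$ | none | its noisy hub |
| jammer | $K_0M$ | output hub | terminal |
| audience | $n^{63}$ | terminal | none |

**Lemma 4.** *From a scheme, one can compute in polynomial time an instance with these properties.*

1. *Cluster sizes are correct within a factor $1\pm\varepsilon$, or $1\pm n^{-10}$ for noise clusters.*
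2. *If $j$ feeds the junction where $i$ listens, then $\pi_{ji}=(1+O(\varepsilon))/M$. For noise links $j$, the value is instead $(1+O(\varepsilon))\,2n^{-9}/m$.*
3. *For each $i$, all other $g_{ji}$ sum to at most $\varepsilon$.*

*One can also compute a piecewise constant intensity, in source position and orientation, whose Poisson bipolar process has these properties with probability $1-o(1)$.*

*Proof.* See Appendix C. ∎

We make the noise links autonomous. Given the transmitters, a slot is clear for a noise link with probability in $[1-\varepsilon,1]$. Generate clear slots by comparing these probabilities with independent uniform variables. By monotonicity, the network then lies between two *comparison networks*, in which this probability is the constant $1$ or the constant $1-\varepsilon$ for all noise links. From now on we work in either comparison network, in stationarity.

For a junction $P$, define
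$$H_P=\frac{\#\{\text{busy non-noise links feeding }P\}}M+\frac{2n^{-9}}{\xi m}\,\#\{\text{transmitting noise links feeding }P\},$$
and let $y_P=(H_P-h^*)/2$. For a cluster, let $s$ be twice its busy fraction minus one, and write $s_{PQ}$ for the second cluster of arc $PQ$. At a noisy hub, let $v=(\xi m)^{-1}\sum_j\eta_jX_j-p_0$, summed over its noise cluster. At other hubs let $v=0$.

Put $\psi=\tanh\circ\tanh$ and $T_{\max}=\lceil\exp(n^{43/2})\rceil$.

**Lemma 5.** *There is an event $\mathcal G$ of probability $1-o(1)$ on which the following hold for $0\le t\le T_{\max}$. Each noise link has an arrival in every $n^{22}$ consecutive slots, and $|v(t)|\le2n^{-4}$. Each non-audience cluster listening at $P$ obeys*
$$s(t+1)=(1-r)s(t)+r\tanh y_P(t)+O(\varepsilon),\qquad r=\lambda(1+e^{-2y_P(t)})\in[\lambda,1].\tag{8}$$
*Moreover, for some $\tau_0=O(\log n)$ and all $3\tau_0\le t\le T_{\max}$, each relay has $y$ within $O(\varepsilon)$ of the $s$ of its first cluster, and each hub satisfies*
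$$y_Q=b_Q+\sum_PJ_{PQ}s_{PQ}+n^{-9}v+O(\varepsilon).\tag{9}$$
*For such $t$, if $y_P\ge z$ throughout $[t-2\tau_0,t-1]$, then $s_{PQ}(t)\ge\psi(z)-O(\varepsilon)$. The symmetric upper bound also holds.*

*Proof.* See Appendix C. ∎

All statements about trajectories below are made on $\mathcal G$, for slots in $[n^{23},T_{\max}]$.

### B. Gates, Clocks and Latches

The function $\psi$ is odd, strictly concave on $[0,\infty)$, and has $\psi'(0)=1$. Let $y^*>0$ solve $J\psi(y^*)=y^*$, and put $s^*=\psi(y^*)$.

An *amplifier* is a path of $C\log n$ new hubs, with weights $J$ and offsets $0$, leaving a given hub. Its last hub is a *signal*. A signal is *high* if $y\ge0.9y^*$ and *low* if $y\le-0.9y^*$. It may be neither.

The increasing map $z\mapsto J\psi(z)-O(\varepsilon)$ exceeds $(1+c)z$ on $[n^{-13},0.9y^*]$. The map $z\mapsto J\psi(z)+O(\varepsilon)$ is below $(1-c)z$ for $z\ge1.1y^*$. By Lemma 5, every signal therefore has $|y|\le1.1y^*$. An input held above $n^{-13}$, or below $-n^{-13}$, makes the signal high, or low, after $O(\log^2n)$ slots.

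An *OR gate* is a hub with arcs of weight $1/3$ from two signals and offset $s^*/3$, followed by an amplifier. If one input is held high, concavity gives
$$y\ge(0.9-1.1+1)s^*/3-O(\varepsilon).$$
If both are held low, then $y\le-0.8s^*/3+O(\varepsilon)$. Offset $-s^*/3$ gives an *AND gate*. Hence the following holds for some $\tau=O(\log^2n)$.

**Gate rule.** If some inputs hold fixed values throughout $[t-\tau,t-1]$, and these values force the Boolean output, then the output signal has that value at $t$.

Put $w=10\tau$ and $\ell=3n^{22}$.

**Lemma 6.** *There is a number $D$ with $cn^{16}\le\log D\le Cn^{20}$ such that the following holds. For every integer $1\le k\le100n$, there is a scheme with one noisy hub and $O(\log n)$ other hubs, called a clock of order $k$. It has events "fires at $t$" and "is loud at $t$". These are stationary in $t$, are determined by the variables of its noise cluster in $[t-\ell,t]$, and satisfy*
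$$\mathbb P[\text{fires at }t]\ge D^{-k-1},\qquad \mathbb P[\text{loud at }t]\le D^{-k+1}.\tag{10}$$
*If the clock fires at $t$, its output signal is high throughout $[t-w,t]$. If it is not loud at $t$, the signal is low throughout $[t-w,t]$. There is also an inverted clock, with high and low exchanged. The schemes can be computed without knowing $D$.*

*Proof.* See Appendix D. ∎

A *latch* has an *enable* signal $E$, a clock *set* and an inverted clock *reset*. It consists of the three gates
$$z_1=E\wedge\text{set},\qquad z_2=z\wedge\text{reset},\qquad z=z_1\vee z_2,$$
and its output is $z$. A *free* latch uses $z_1=\text{set}$, as if $E$ were always high. Latches have two properties.

- **(L+)** Suppose set fires at $s$, $E$ is high on $[s-w,s]$, and reset is never loud in $[s,t]$. Then $z$ is high on $[s,t]$.
- **(L−)** Suppose reset fires at $s$, and for each $u\in[s,t]$ either set is not loud at $u$ or $E$ is low on $[u-w,u]$. Then $z$ is low on $[s,t]$.

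For (L+), the gate rule makes $z_1$, $z$ and $z_2$ high up to slot $s$, starting from $s-9\tau$, $s-8\tau$ and $s-7\tau$ respectively. After that, $z$ and $z_2$ keep each other high. For (L−), $z_1$ is low on $[s-9\tau,t]$ and $z_2$ is low on $[s-9\tau,s]$. So $z$ is low on $[s-8\tau,s]$, and then $z$ and $z_2$ keep each other low.

### C. Evaluating the Formula

Write the formula as $Q_nx_n\cdots Q_1x_1\,\varphi$, with negations only on variables. Replace $x_i$ and $\neg x_i$ by separate inputs $L_i$ and $L_i'$. This turns $\varphi$ into a monotone function $f_0$. If $Q_i=\exists$, let
$$f_i=f_{i-1}|_{L_i=1,L_i'=0}\ \vee\ f_{i-1}|_{L_i=0,L_i'=1},$$
and use $\wedge$ if $Q_i=\forall$. Each $f_i$ is monotone, and $f_n$ is the truth value of the formula. Put $T_i=D^{100i+1}$.

**Lemma 7.** *For each $0\le i\le n$ there is a module of $O(n)$ gates and clocks, with input signals $(L_j,L_j')_{j>i}$, and there are stationary events $\mathcal E_i(t)$, with the following properties.*

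1. *$\mathcal E_i(t)$ is determined by the module's noise variables in $[t-T_i,t]$.*
2. *$\mathbb P[\mathcal E_i(t)^c]\le D^{-60}$.*
3. *On $\mathcal E_i(t)$, if some inputs hold fixed values throughout $[t-T_i,t]$ that force $f_i$, then the output has the forced value at $t$.*

*Proof.* See Appendix E. ∎

### D. Complexity of the Spatial Distribution

**Theorem 3.** *Fix rational $\alpha>2$, $R>0$, $\lambda\in(0,1)$ and $\xi\in(0,1]$, and either discipline. Consider instances with $\gamma\le N^{-1/2}$ and with $\beta$ in the input.*

*(i) If $a>e^{-2}$, then $\mathrm{GAP}(x,\Gamma)$ is solvable in polynomial time for all $x>0$ and $\Gamma>1$.*

*(ii) If $a<e^{-2}$, then for every $\Gamma>1$ there is an $x$ for which $\mathrm{GAP}(x,\Gamma)$ is PSPACE-complete. It remains PSPACE-hard if the input is the intensity of an inhomogeneous Poisson bipolar process for which one of the two alternatives holds with probability at least $0.99$.*

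*Proof.* To solve the problem it suffices to compute each $1/\bar A_i$ within a small constant.

*Membership in PSPACE.* From any state, all links become busy in one slot with probability at least $\lambda^N$. So the law after $2^{O(N)}$ slots is close enough to the stationary law. Its entries can be computed by recursive squaring of depth $O(N)$. Each squaring multiplies the entrywise error by $2^{O(N)}$, so $O(N^2)$ bits per number suffice. Since $V_i$ has a geometric tail, the quantities in (2) then follow by summing over paths of constant length. This takes polynomial space, and polynomial time when $N$ is bounded.

*Part (i).* For large $N$, Lemma 2 and Theorem 1 show that a constant number of iterations of (3) gives the required accuracy.

*Hardness.* Apply Lemma 4 to module $n$, which has $O(n\log n)$ hubs and no inputs. Since $\log T_n=O(n^{21})$, Lemma 7 applies to the last $\tau_0$ slots before $T_{\max}$.

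Put $b=\tanh(0.9y^*)$. By (8), with probability $1-o(1)$ the jammer's busy fraction at $T_{\max}$ is at least $(1+b)/2-o(1)$ if the formula is true. It is at most $(1-b)/2+o(1)$ if the formula is false. These are statements about the stationary law.

When that fraction is $u$, an audience link has a clear slot with conditional probability $e^{-K_0u}+o(1)$. Also $p_i\ge\lambda$. Therefore
$$\theta_i\le\xi e^{-K_0(1+b)/2}+o(1)\ \text{ if true},\qquad \theta_i\ge\lambda\xi e^{-K_0(1-b)/2}-o(1)\ \text{ if false}.$$
Both comparison networks satisfy these bounds. Since $\theta_i$ is a monotone function of $p_i$, so does the real network.

Take $x=3e^{K_0(1-b)/2}/(\lambda\xi)$, with $K_0$ so large that $\lambda e^{K_0b}\ge6\Gamma$. By Lemma 1, every audience link has $\bar A_i\le x$ if the formula is false and $\bar A_i\ge\Gamma x$ if it is true. The audience contains a fraction $1-o(1)$ of the links.

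Only the three properties in Lemma 4 were used, so the Poisson statement follows as well. ∎

**Remark 2.** Unless P = PSPACE, no polynomial-time refinement of the dominant system, or any other polynomial-time method, can locate the spatial distribution on all these instances when $a<e^{-2}$. We do not claim hardness for homogeneous Poisson networks or for a fixed $\beta$.

## V. Conclusion

When no single interferer is strong, the ratio $a=\lambda/((1-\lambda)\xi)$ decides how hard the spatial distribution of the mean PAoI is to obtain. Above $e^{-2}$, the link-by-link dominant iteration is accurate to $O(\gamma)$ on every deployment, which is precise enough to give the limiting law in dense Poisson networks. Below $e^{-2}$, the stationary PAoI of a planar network can encode any polynomial-space computation. The boundary for networks with strong individual interferers remains open.

## Appendix

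### A. Proof of Lemma 3

Stopping a scan early changes neither the value forced at that slot node nor the set of live leaves. So we may count live leaves in the fully revealed tree.

Give the leaves height $0$. For a slot node of link $i$ at height $k$, let $\underline\mu_i^k$ be the probability that it is forced clear. Let $\overline\mu_i^k$ be the probability that it is not forced blocked. Then $\underline\mu^0=0$ and $\overline\mu^0=1$.

By (5) and induction, a link node whose children have height $k$ is forced busy with probability $a/(a+\overline\mu_j^k)=\underline q_j^k$. It is not forced idle with probability $a/(a+\underline\mu_j^k)=\overline q_j^{\,k}$. Moreover,
$$\underline\mu^{k+1}=\mu(\overline q^{\,k}),\qquad\overline\mu^{k+1}=\mu(\underline q^k).$$

Let $N_i^k$ be the expected number of live leaves of a tree whose root is a slot node of link $i$ at height $k$. A leaf is live exactly when no sibling along its path forces its parent. At a link node, this contributes the factor
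$$\mathbb E\bigl[K(1-\underline\mu_j^k)^{K-1}\bigr]=\frac{\overline q_j^{\,k}}{a+\underline\mu_j^k}.$$
Hence
$$N_i^{k+1}=\sum_{j\ne i}\pi_{ji}\,\overline q_j^{\,k}\,\frac{N_j^k}{a+\underline\mu_j^k}\prod_{l\ne i,j}(1-\pi_{li}\underline q_l^k).$$

Put $z_k=\sup_jN_j^k/(a+\underline\mu_j^k)$, so that $z_0=1/a$. With $h=\sum_j\pi_{ji}\overline q_j^{\,k}$, the product above is at most $\exp(-he^{-d_k})/(1-\gamma)$. Also $\underline\mu_i^{k+1}\ge e^{-h/(1-\gamma)}$. Therefore
$$z_{k+1}\le z_k\,\sup_{h\ge0}\frac{h\exp(-he^{-d_k})}{(1-\gamma)\bigl(a+e^{-h/(1-\gamma)}\bigr)}.$$
The supremum is bounded for $\gamma\le1/2$ and $d_k\le d_0$, and it tends to $\rho<1$ as $(\gamma,d_k)\to0$. By Lemma 2, we can choose $\gamma_0$ and $k_0$ so that $\sup_iN_i^{k_0}\le1/2$.

A scan reveals link nodes with independent geometric numbers of children and stops at the first zero, if not sooner. So the size $\Sigma_0$ of one round has $\mathbb E\Sigma_0^2\le C$, uniformly in the deployment.

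Given a round, the explorations from its live leaves are independent. Truncate the recursion depth, and let $m_1$ and $m_2$ be the suprema of the first two moments of the total size. Then
$$m_1\le\sqrt C+m_1/2,\qquad m_2\le(1+m_1)^2C+m_2/2.$$
The resulting bounds do not depend on the truncation. Thus the exploration stops almost surely, and its size has bounded second moment. Finally, $\underline\mu_i^k$ and $\overline\mu_i^k$ both tend to $\mu_i^*$ by Lemma 2, which identifies the law of the answer. ∎

### B. Proof of Theorem 2

Expectations are under the Palm law. We use the Mecke formula and the bound $\mathbb E[I_2(k)^2]\le2\|k\|_2^2$ for a double Wiener–Itô integral of a Poisson process [23].

Write $(\Pi u)_i=\sum_{j\ne i}\pi_{ji}u_j$ and $W=(\Pi\mathbf 1)_o$. Then
$$-\log\mu_o(q)=(\Pi q)_o+O(\xi W).\tag{11}$$
Both $W$ and $W'=\sum_{i\ne o}\pi_{oi}$ have mean $\kappa$ and variance $O(\xi)$. For translation-covariant marks $u_i\in[0,1]$ and any fixed $\epsilon>0$, the Mecke formula gives
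$$\mathbb E(\Pi u)_o=\mathbb E[u_oW']\le(\kappa+\epsilon)\mathbb Eu_o+O(\xi).\tag{12}$$

*Step 1: an approximate solution.* Define
$$f(\mathbf y)=\xi q_0\Bigl(\sum_jG(\mathbf x_j-\mathbf y)-\lambda_{\rm sd}\|G\|_1\Bigr),\qquad \tilde q_j=U(h_0+f(\mathbf y_j)).$$
The kernel $G$ is bounded and integrable. Computing cumulants shows that $f(\mathbf y_o)/\sqrt\xi$ converges to a centered Gaussian of variance $q_0^2\kappa\|G\|_2^2/\|g\|_1$.

Taylor's formula gives
$$(\Pi\tilde q)_o=q_0W+U'(h_0)\sum_j\pi_{jo}f(\mathbf y_j)+O\Bigl(\sum_j\pi_{jo}f(\mathbf y_j)^2\Bigr),$$
and the last term has mean $O(\xi)$.

In the middle sum, remove the contributions of $j$ and $o$ to $f(\mathbf y_j)$, at a cost $O(\xi W)$. What remains is $\kappa(\nu*f)(\mathbf y_o)+O(\xi)$ plus a double Wiener–Itô integral over pairs of links. Its kernel is $\xi^2q_0\,g(\mathbf x-\mathbf y_o)G(\mathbf x'-\mathbf y)$, so its variance is $O(\xi^4\lambda_{\rm sd}^2)=O(\xi^2)$. Since $G=g+\chi\,\nu*G$, we obtain
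$$\mathbb E\bigl|(\Pi\tilde q)_o-h_0-f(\mathbf y_o)\bigr|=O(\xi).\tag{13}$$

*Step 2: localization.* Let $c_0=1$ and $c_{k+1}=U(\kappa c_k)$. We claim that $\mathbb P[|\overline q_o^{\,k}-c_k|>\epsilon]=O(\xi)$ for all fixed $k$ and $\epsilon$. If $u$ is the indicator of this event, then
$$|(\Pi\overline q^{\,k})_o-\kappa c_k|\le|W-\kappa|+\epsilon W+(\Pi u)_o.$$
So the claim passes from $k$ to $k+1$ by (11), (12) and the Markov and Chebyshev inequalities.

The same argument applies to $\underline q^k$, starting from $c_0=p_0$. Both scalar sequences tend to $q_0$. Hence $\mathbb P[|(\Pi q^*)_o-h_0|>\epsilon]=O(\xi)$ for every fixed $\epsilon$. By (13), the same holds for $\tilde q$.

*Step 3: contraction.* Let $u=|q^*-\tilde q|$, and let $L_\epsilon$ be the maximum of $U'$ within $\epsilon$ of $h_0$. By (11)–(13) and Step 2,
$$\mathbb Eu_o\le L_\epsilon(\kappa+\epsilon)\,\mathbb Eu_o+O(\xi).$$
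Since $\chi<1$, the coefficient is below one for small $\epsilon$. Thus $\mathbb Eu_o=O(\xi)$, and
$$-\log\mu_o^*=h_0+f(\mathbf y_o)+O(\xi)\quad\text{in }L^1.$$
By (4), $\xi\bar A_o^*=\Psi(-\log\mu_o^*)+O(\xi)$. Theorem 1, with $\gamma\le\xi$, and the delta method now give (7). ∎

### C. Proofs of Lemmas 4 and 5

*Lemma 4.* Let $d=R/(40n^6)$ and $\mathbf e=(1,0)$. Place hub $j$ at $d(j+3n^2j^2)\mathbf e$, so that all hubs lie in $[0,R/10]\times\{0\}$. The sum of the abscissas of hubs $i$ and $j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$.

Define $r_1>r_2>0$ by $\xi g(r_1\mathbf e)=1/M$ and $\xi g(r_2\mathbf e)=2n^{-9}/m$. A cluster listening at $P$ has its destinations at $P$. A cluster feeding $P$ has its sources at $P+r_1\mathbf e$, or at $P+r_2\mathbf e$ if it is a noise cluster. Choose $\beta=n^{-C}$ so small that $r_1\le d/10$ and $2n^{63}g(d\mathbf e/4)\le\varepsilon$.

Put the relay of arc $PQ$ at distance $R$ from both $P-r_1\mathbf e$ and $Q+r_1\mathbf e$. Choose the upper half-plane if $P$ is not to the right of $Q$, and the lower one otherwise. Both clusters of the arc then have length $R$. The relay's abscissa is the mean of those of $P$ and $Q$, so distinct relays and hubs are at least $d/2$ apart.

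Bias and noise links have their destinations at distance $R$ to the left of their sources. Jammer and audience links have their sources at distance $R$ to the right of their destinations, which fixes the position of the terminal. Every source is now at distance more than $d/3$ from all destinations, except those at the junction it feeds.

Properties 2 and 3 survive moving each endpoint by at most $\varepsilon r_2$. So we may use rational coordinates, with rational points of the circle for the orientations. Also $N=(1+o(1))n^{63}$ and $\gamma=O(n^{-39})$, provided $C$ is large enough that all remaining $g_{ji}$ are below $n^{-39}$. Hence $\gamma\le N^{-1/2}$.

For the Poisson version, spread the intensity of each cluster uniformly over a small box within this tolerance. Property 1 then follows from Chebyshev's inequality. ∎

*Lemma 5.* The noise links are independent, and each is busy with probability $p_0+O(\varepsilon)$. Each of the first two assertions therefore fails in a given slot with probability at most $e^{-cn^{22}}$, using Hoeffding's inequality for $v$.

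Every cluster other than the noise and the audience has size $\Theta(M)$. Condition on the current state, and reveal first the accesses, then the successes, then the arrivals. At each stage the variables are conditionally independent. So, except with probability $e^{-c\varepsilon^2M}=e^{-cn^{24}}$, a listener at $P$ has clear probability $e^{-H_P}+O(\varepsilon)$, and the busy fraction $u$ becomes
$$\lambda+(1-\lambda)u(1-\xi e^{-H_P})+O(\varepsilon).$$
Since $(1-\lambda)\xi=\lambda e^{h^*}$ and $H_P\ge0$, this is (8). Bias clusters obey the same recursion with $H_P=0$. A union bound over clusters and slots gives $\mathcal G$.

By (8), if $y_P\ge z$ for $\tau_0=C\log n$ slots, then $s\ge\tanh z-O(\varepsilon)$, and symmetrically. In particular, bias clusters settle at busy fraction $p_0+O(\varepsilon)$. Substituting the cluster sizes gives the relay identity and (9). Applying the same estimate to the two clusters of an arc gives the last assertion. ∎

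### D. Proof of Lemma 6

Put $\delta=n^{-4}$, $\vartheta=n^{-7}$ and $L=n^{22}$.

*Step 1: a slow random variable.* For a noise link $j$, let $\tilde\eta_j(t)$ be the state it would have if it were busy at $t-L$. On $\mathcal G$ this equals $\eta_j(t)$. Define
$$Y_j(t)=\delta\sum_{k=1}^L(1-\delta)^{k-1}\Bigl(\frac{\tilde\eta_j(t-k)X_j(t-k)}\xi-\mathbb E\tilde\eta_j\Bigr),\qquad Z(t)=\frac1m\sum_jY_j(t).$$
The $Y_j(t)$ are independent over $j$, identically distributed, centered, and bounded by $1/\xi$. Their variance $\sigma^2$ is the same for all noise clusters.

The variable $Y_j(t)$ is increasing in every arrival. Suppose slot $t-k-1$ is a clear access slot and $t-k$ is an access slot, which has probability at least $\xi^2/2$. Then an arrival at $t-k$ raises $Y_j(t)$ by at least $\delta(1-\delta)^{k-1}$. So the covariance of $Y_j(t)$ with that arrival is at least $c\delta(1-\delta)^{k-1}$. Bessel's inequality gives $\sigma^2\ge c\delta$.

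Define $\log D=m\vartheta^2/(2\sigma^2)$, which lies in the stated range. We claim that, uniformly for $1/2\le z\le101n$,
$$\mathbb P[\pm Z(t)\ge\vartheta\sqrt z]=D^{-z+o(1)}.\tag{14}$$

Let $m'$ be the cluster size, and put $x=\vartheta\sqrt z\,m/m'$ and $u=x/\sigma^2=O(n^{-5/2})$. We have
$$\log\mathbb Ee^{\pm uY_j}=\tfrac12u^2\sigma^2(1+O(u)),$$
so Chernoff's bound gives the upper estimate in (14).

For the lower estimate, tilt exponentially with parameter $u(1+n^{-2})$. The tilted mean of $\pm Y_j$ is $x(1+(1+o(1))n^{-2})$, and its variance is $O(\sigma^2)$. Since $n^{-4}\log D\to\infty$, Chebyshev's inequality puts the sum in $[m'x,m'x(1+2n^{-2})]$ with tilted probability at least $1/2$. Undoing the tilt gives the lower bound $\frac12D^{-z(1+O(n^{-2}))}$. This proves (14).

Say that the clock *fires* at $t$ if $Z(t)\ge\vartheta\sqrt{k+1/2}$, and that it is *loud* at $t$ if $Z(t)\ge\vartheta\sqrt{k-1/2}$. Then (10) holds.

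On $\mathcal G$,
$$Z(t)=\delta\sum_{i=1}^L(1-\delta)^{i-1}v(t-i)+O(n^{-10}).$$
Hence $Z=O(n^{-4})$, and its one-slot increments are $O(n^{-8})$.

*Step 2: a filter that computes $Z$.* Put $\varrho=1-\delta/(2\lambda)$. Give the noisy hub $P$ offset $0$ in the equation for its centered noise, that is, choose its bias so that the mean $n^{-9}p_0$ of the noise input is cancelled. Concretely, at every noisy hub the bias cluster is smaller than the tabulated size by $2n^{-9}M$ links; this is the convention under which (9) holds. Give $P$ a loop of weight $\varrho^2$.

Since $|\psi(y)|\le|y|$, Lemma 5 gives
$$|y_P(t)|\le\varrho^2\max_{[t-2\tau_0,t-1]}|y_P|+O(n^{-13}).$$
So after $n^5$ slots, $y_P$ and the states $s_1,s_2$ of the two loop clusters are $O(n^{-9})$. Linearizing (8) then costs only $O(\varepsilon)$:
$$s_1(t+1)=(1-2\lambda)s_1+2\lambda(\varrho^2s_2+n^{-9}v)+O(\varepsilon),\qquad s_2(t+1)=(1-2\lambda)s_2+2\lambda s_1+O(\varepsilon).$$

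The combinations $s_\pm=s_1\pm\varrho s_2$ satisfy
$$s_\pm(t+1)=(1-2\lambda\pm2\lambda\varrho)\,s_\pm(t)+2\lambda n^{-9}v(t)+O(\varepsilon).$$
The first multiplier is $1-\delta$. The second lies in $(0,1-2\lambda)$, because $a<e^{-2}$ implies $\lambda<1/8$. Therefore $s_+=2\lambda n^{-5}Z+O(n^{-14})$ and $s_-=O(n^{-13})$, which gives
$$y_P=\lambda n^{-5}\bigl(Z+O(n^{-8})\bigr).$$

*Step 3: the threshold.* Add a hub $Q$ with an arc of weight $1$ from $P$ and offset $-\lambda n^{-5}\vartheta\sqrt k$, followed by an amplifier. By Lemma 5 and the bound on the increments of $Z$, for $u\in[t-2w,t]$,
$$y_Q(u)=\lambda n^{-5}\bigl(Z(t)-\vartheta\sqrt k+O(n^{-8}\log^2n)\bigr).$$
Both event thresholds are at distance at least $cn^{-15/2}$ from $\vartheta\sqrt k$. So $y_Q\ge n^{-13}$ on this window if the clock fires at $t$, and $y_Q\le-n^{-13}$ if it is not loud at $t$. The amplifier gives the stated output.

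For the inverted clock, reverse the sign of the offset of $Q$ and use $-Z$. ∎

### E. Proof of Lemma 7

Different clocks are independent, and $w,\ell=D^{o(1)}$. We use two consequences of finite-range dependence.

- **(a)** A clock of order $j$ fires in one of any $D^{j+2}$ prescribed slots, except with probability $e^{-\sqrt D}$. To see this, keep a fraction $1/(\ell+1)$ of the slots, pairwise more than $\ell$ apart.
- **(b)** Consider stationary events with probability in $[q_1,q_2]$, each determined by the last $\ell'$ slots. In a window of $W\ge2\ell'$ slots, fewer than $q_1W/2$ occur with probability at most $2\ell'e^{-cq_1W/\ell'}$. More than $2q_2W$ occur with probability at most $2\ell'e^{-cq_2W/\ell'}$. This is Chernoff's bound on residue classes modulo $\ell'+1$.

Module $0$ is the formula $f_0$ built from gates. Its delay is at most $n\tau\le T_0$, and $\mathcal E_0$ is the sure event.

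Suppose module $i-1$ has been built and $Q_i=\exists$. Write $T=T_{i-1}=D^k$. Drive each of $L_i,L_i'$ by a free latch with set order $k+33$ and reset order $k+3$. Use the output of module $i-1$ to enable $123$ further latches, each with set order $k+40$ and reset order $k+82$. The new output is their majority, computed by a fixed monotone formula. Every latch has its own clocks.

*Step 1: the free latches.* Call a free latch *up at $t$* if its set fires in $[t-3T,t-2T]$ and its reset is never loud in $[t-3T,t]$. By (L+), it is then high on $[t-2T,t]$. The first interval contains at least $T/(\ell+1)$ independent trials, so (10) gives
$$\mathbb P[\text{up}]\ge D^{-35}.$$

Call it *down at $t$* if its reset fires in $[t-D^{k+6},t-2T]$ and its set is never loud in $[t-D^{k+6},t]$. By (L−), it is then low on $[t-2T,t]$. By (a) and (10),
$$\mathbb P[\text{not down}]\le D^{-25}.$$

Call $t$ *reliable* if $\mathcal E_{i-1}$ holds throughout $[t-w,t]$. Call it *$L_i$-favourable* if it is reliable and $L_i$ is up, and define $L_i'$-favourable in the same way. Call it *unsafe* if it is not reliable or if neither latch is down. Then
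$$\mathbb P[\text{favourable}]\ge D^{-36},\qquad\mathbb P[\text{unsafe}]\le D^{-49}.$$
These events depend only on the last $D^{k+7}$ slots.

By (b), the following event $\mathcal T(t)$ fails with probability at most $e^{-D}$: the window $[t-D^{k+80},t-D]$ contains at least $D^{k+42}$ favourable slots of each kind, and the window $[t-D^{k+85},t]$ contains at most $D^{k+37}$ unsafe slots.

*Step 2: the output latches.* Call one of the $123$ latches *sound* if all of the following hold.

1. Its set fires in a favourable slot of each kind in $[t-D^{k+80},t-D]$.
2. Its reset is never loud in $[t-D^{k+80},t]$.
3. Its reset fires in $[t-D^{k+85},t-D]$.
4. Its set is not loud in any unsafe slot of $[t-D^{k+85},t]$.

Condition on the clocks of module $i-1$ and of the free latches, and suppose $\mathcal T(t)$ holds. By (a), conditions 1 and 3 fail with total probability at most $3e^{-\sqrt D}$. By (10), conditions 2 and 4 fail with probability at most $2/D$ and $D^{-2}$. So the latches are unsound independently, each with probability at most $3/D$.

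Let $\mathcal E_i(t)$ be the event that at least $62$ latches are sound. It depends only on the last $D^{k+86}\le T_i$ slots, and
$$\mathbb P[\mathcal E_i(t)^c]\le e^{-D}+2^{123}(3/D)^{62}\le D^{-60}.$$

*Step 3: correctness.* Suppose the held inputs force $f_i=1$. By monotonicity, they force $f_{i-1}=1$ together with $L_i=1$, or together with $L_i'=1$. At each favourable slot $s$ of that kind, the enable signal is high on $[s-w,s]$. By (L+), every sound latch is high on $[t-D,t]$.

Suppose instead that they force $f_i=0$. Then they force $f_{i-1}=0$ together with $L_i=0$, and also together with $L_i'=0$. So the enable signal is low on $[s-w,s]$ whenever $s$ is not unsafe. By (L−), every sound latch is low on $[t-D,t]$.

In both cases the majority has the forced value at $t$.

For $Q_i=\forall$, exchange high with low, AND with OR, and clocks with inverted clocks in the new components. The induction hypothesis is unchanged by this exchange, so the same proof applies. ∎
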